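# Exact asymptotic minimax risk for regression with independent Gaussian regressors compressed by many agents

Claude

*Autonomous unpublished manuscript*

**Abstract** Each of $M$ agents measures one of $M$ independent standard Gaussian regressors over $n$ records. The agents describe their data separately, without feedback and at an average cost of $r$ nats per entry, to a fusion agent that holds the responses. The coefficient vector has norm at most $\beta$, and the noise is Gaussian with variance at most $\sigma^2$. We prove that, as $M\to\infty$ and $n\min(r,1)/M\to\infty$, the minimax squared error over all encoders and estimators is asymptotic to $M/(n\bar g(r))$, where $\bar g$ is the least concave majorant of $(1-e^{-2r})/(\sigma^2+\beta^2e^{-2r})$. The optimal design changes at $\beta=\sigma$. At vanishing rates, threshold censoring with zero imputation is optimal if and only if $\beta\le\sigma$. If $\beta>\sigma$, there is a critical rate below which an optimal design discards the same records at every agent. The lower bound rests on a central limit theorem for the errors of arbitrary encoders, whose remainder is controlled by the message entropies whatever the block length. We also find the asymptotic risk when the agents overhear one another.

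**Keywords** multi-agent systems, estimation with incomplete data, multiterminal compression, minimax risk, Fisher information

## 1 Introduction

Data in a sensor network are often incomplete by design. Communication is expensive, so a sensor reports only the readings that seem informative. Wang, Lin and Hong [1] studied distributed regression in which a regressor is replaced by zero when its magnitude falls below a threshold. This mechanism is non-ignorable. They observed that, for independent centered regressors, it nevertheless leaves the least squares solution unchanged, and they proposed a distributed gradient algorithm on that basis. Randomly missing regressors were treated in [2], and censoring as a means of saving communication in [3].

These works analyze given rules. A designer also needs to know which rule to use. An agent can send only its large readings, send all readings coarsely, or send an agreed subset finely. It can also apply an arbitrary code to its whole data stream. Comparing all these choices is a problem of estimation under multiterminal compression, a subject begun by Zhang and Berger [4] and surveyed in [5].

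Exact answers in that subject are scarce. For two agents, Hadar and Shayevitz [6] estimated Gaussian correlations from samples that pass a threshold. Hadar, Liu, Polyanskiy and Shayevitz [7] found the global minimax constant for one correlation with unlimited samples. Chen, Watanabe and Yu [8] maximized the Fisher information for two binary sources that send one bit each. For many agents holding different coordinates, the cost of covariance estimation is known up to logarithmic factors [9]. Minimax rates for regression with split features under privacy constraints appear in [10]. The Fisher information bounds of [11] concern agents that hold independent samples.

The obstacle with several encoders is that their codes can share algebraic structure. Linear and lattice codes can beat unstructured quantization when the receiver needs a sum of the sources [12, 13], and a regression residual is such a sum. The converse for the Gaussian CEO problem [14] uses independence of the observations given a common source. Regressors, in contrast, become dependent once the response is given.

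This paper determines the best attainable accuracy for a large network with independent Gaussian regressors, Gaussian noise and no feedback from the agent holding the responses. The contributions are as follows.

(i) We find the minimax risk with its exact constant when the number of agents grows and both the number of records and the budget per agent grow faster (Theorem 3). The rate may be fixed, vanish or diverge, and the separate encoders are unrestricted.

(ii) We show that the threshold rule of [1], with signs sent in place of exact values, is optimal at low rates exactly when the signal-to-noise ratio $\gamma=\beta^2/\sigma^2$ is at most one. Above one, it loses an explicit factor that grows like $\gamma/\log\gamma$ (Corollary 1). We also compute the gain from letting the agents overhear one another (Theorem 4).

(iii) We prove a conditional central limit theorem for arbitrary encoders (Theorem 1). Once a weak noisy copy of each regressor is revealed, the total imputation error acts as Gaussian noise, provided that each coefficient is small. This is why structured codes give no first-order gain.

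Several ingredients have precedents. Discarding a common set of coordinates at low rates is optimal for quantized matrix multiplication [15]. Scalar quantizers with a wide central cell attain the initial slope of the Gaussian distortion-rate function [16]. Gaussian approximation of the error of random spherical codes was proved in [17]. Central limit theorems through Fisher information and through martingale embeddings appear in [18, 19]. We borrow the device of a weak Gaussian observation from stochastic localization [20, 21], and our martingale $h_t$ is a time change of the Föllmer drift [22]. The upper bounds below use standard tools. The main new step is the converse for arbitrary codes.

Section 2 collects preliminaries, and Section 3 gives the problem and an algorithm. Section 4 contains the main results, Section 5 evaluates them numerically, and Section 6 concludes.

## 2 Preliminaries

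We write $|x|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. Logarithms are natural, and $H$ denotes Shannon entropy.

### 2.1 Gaussian analysis

Let $W$ have a smooth density $e^{-U}$ on $\mathbf R^n$, and let $d$ be a smooth vector field. Suppose that $\nabla U$, $\nabla^2U$, $d$ and the first two derivatives of $d$ have finite moments of all orders. Put $\zeta=\langle d,\nabla U\rangle-\operatorname{div}d$. Integration by parts gives, for smooth compactly supported $f$,

$$\mathbb E[\zeta f]=\mathbb E\langle d,\nabla f\rangle,\qquad \mathbb E\zeta^2=\mathbb E\operatorname{tr}\big((\nabla d)^2\big)+\mathbb E[d^{\mathrm T}\nabla^2U\,d].\tag{1}$$

Let $G$ and $b$ be jointly Gaussian standard vectors with $\mathbb E[Gb^{\mathrm T}]=\varrho I$. Conditioning on $b$ multiplies the Hermite component of degree $k$ of a function of $G$ by $\varrho^k$ [23]. Hence, for a centered square-integrable vector $F(G)$,

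$$\big\|\mathbb E[F(G)\mid b]-\varrho\,\mathbb E[F(G)G^{\mathrm T}]\,b\big\|\le\varrho^2\|F(G)\|.\tag{2}$$

Let $A\sim\mathcal N(0,I_n)$, let $\Pi$ be a discrete function of $A$, and let $Z_t=tA+G_t$ for an independent Brownian motion $G_t$. Given $\Pi$ and $(Z_u)_{u\le t}$, the law of $A$ is its law given $\Pi$, tilted by $\exp(\langle Z_t,x\rangle-t|x|^2/2)$. Its mean $m_t$ and covariance $C_t$ are smooth functions of $Z_t$ and satisfy [20, 21]

$$\nabla_zm_t=C_t,\qquad \mathrm dm_t=C_t\,\mathrm d\tilde G_t,\qquad \mathrm dZ_t=m_t\,\mathrm dt+\mathrm d\tilde G_t,\tag{3}$$

where $\tilde G$ is a Brownian motion. All derivatives of $m_t$ in $z$ are conditional cumulants of $A$, so they have finite moments of all orders.

### 2.2 Information theory

By the Gaussian rate-distortion theorem [24], for any $q,\eta>0$ there are $L$ and a map $\chi$ on $\mathbf R^L$ with at most $e^{Lq}$ values such that

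$$\mathbb E\big|A-\mathbb E[A\mid\chi(A)]\big|^2\le L(e^{-2q}+\eta),\qquad A\sim\mathcal N(0,I_L).\tag{4}$$

Consider a smooth model with parameter $\xi\in\mathbf R^M$, and let $J_1,\dots,J_M$ be the diagonal entries of its Fisher information. Give the coordinates of $\xi$ independent squared-cosine priors on intervals of length $\ell$. The van Trees inequality [25] states that every estimator satisfies

$$\mathbb E|\hat\xi-\xi|^2\ge\frac{M^2}{\mathbb E\sum_jJ_j+4\pi^2M/\ell^2}.\tag{5}$$

## 3 Problem formulation and algorithm

### 3.1 Problem formulation

Agent $j\in\{1,\dots,M\}$ observes a column $A_j\in\mathbf R^n$, which holds the $j$th regressor of $n$ records. A fusion agent observes

$$y=\sum_{j=1}^M\xi_jA_j+b.$$

**Assumption 1.** The vectors $A_1,\dots,A_M\sim\mathcal N(0,I_n)$ and $b\sim\mathcal N(0,s^2I_n)$ are independent. The unknown parameters satisfy $|\xi|\le\beta$ and $0<s\le\sigma$, where $\beta,\sigma>0$ are fixed and known.

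**Assumption 2.** Agent $j$ sends a discrete message $\Pi_j$. It is an arbitrary measurable function of $A_j$ and of a public random seed $\omega$ that is independent of the data. The messages satisfy $\sum_jH(\Pi_j\mid\omega)\le nMr$. The estimate $\hat\xi$ is a function of $y$, $\Pi=(\Pi_1,\dots,\Pi_M)$ and $\omega$.

**Assumption 3.** Limits are taken as $M\to\infty$, with $n=n(M)$ and $r=r(M)>0$ such that $n\min(r,1)/M\to\infty$.

The quantity of interest is

$$\mathcal R=\inf_{\Pi,\hat\xi}\ \sup_{\xi,s}\ \mathbb E|\hat\xi-\xi|^2.$$

**Remark 1.** In [1], each agent holds whole records whose entries have already been censored. Here we model the stage at which the entries are censored, one regressor at a time. Our lower bounds apply to any network, time-varying or not, that subsequently processes $\Pi$ and $y$.

Define

$$g(r)=\frac{1-e^{-2r}}{\sigma^2+\beta^2e^{-2r}},\qquad\gamma=\frac{\beta^2}{\sigma^2},$$

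and let $\bar g$ be the least concave majorant of $g$ on $[0,\infty)$. With $x=e^{2r}$,

$$g'(r)=\frac{2(1+\gamma)x}{\sigma^2(x+\gamma)^2},\tag{6}$$

which increases for $x<\gamma$ and decreases for $x>\gamma$. If $\gamma\le1$, then $\bar g=g$, and we put $r^*=0$.

If $\gamma>1$, the function $rg'(r)-g(r)$ rises from zero and then falls to $-\sigma^{-2}$. It therefore has one positive zero $r^*=\frac12\log x^*$, where $x^*>\gamma$ solves

$$(x-1)(x+\gamma)=(1+\gamma)\,x\log x.\tag{7}$$

In this case $\bar g(r)=(r/r^*)\,g(r^*)$ for $r\le r^*$, and $\bar g(r)=g(r)$ for $r\ge r^*$.

### 3.2 Gradient algorithm with imputed regressors

Fix a finite-valued map $\chi$ on $\mathbf R^L$. For $A\sim\mathcal N(0,I_L)$, let $\hat A=\mathbb E[A\mid\chi(A)]$, assumed not identically zero. Let $\Lambda$ be the covariance of $A-\hat A$, and put

$$\Omega=(\sigma^2I+\beta^2\Lambda)^{-1},\qquad\lambda=\operatorname{tr}\big(\Omega(I-\Lambda)\big),$$

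$$\mu_1=\mathbb E\big(\hat A^{\mathrm T}\Omega(A-\hat A)\big)^2,\qquad\mu_2=\mathbb E\big(\hat A^{\mathrm T}\Omega\hat A\big)^2,\qquad k_0=M+\mu_2/\lambda^2.$$

**Algorithm 1**

1. The agents agree on $N$ disjoint blocks of $L$ records and discard all other records. The fusion agent sets $\hat\xi_0=0$.
2. For block $k=1,\dots,N$, each agent applies $\chi$ to its $L$ readings and sends the result.
3. The fusion agent imputes each column by its conditional mean, which gives $X_k\in\mathbf R^{L\times M}$.
4. With $y_k\in\mathbf R^L$ the responses in the block and $\iota_k=1/(k+k_0)$, it sets
$$\hat\xi_k=\hat\xi_{k-1}+\frac{\iota_k}{\lambda}X_k^{\mathrm T}\Omega\,(y_k-X_k\hat\xi_{k-1}).$$

**Remark 2.** The *threshold rule* is the case $L=1$, $N=n$ and $\chi(x)=\operatorname{sign}(x)\,\mathbb I(|x|\ge\theta)$. Entries below the threshold are imputed by zero, as in [1]. For the other entries only the sign is sent, so that the cost is finite.

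## 4 Main results

We first bound the error of Algorithm 1. We then bound the information in arbitrary messages and combine the two results. The proofs of the lemmas and of Theorem 4 are in the appendices.

### 4.1 Convergence analysis of the algorithm

**Lemma 1.** Under Assumption 1, if $N/k_0\to\infty$, then

$$\sup_{\xi,s}\mathbb E|\hat\xi_N-\xi|^2\le\frac{e^2\beta^2k_0^2}{N^2}+(1+o(1))\,\frac{M+\beta^2\mu_1/\lambda}{N\lambda}.$$

The $o(1)$ term depends only on $N/k_0$.

### 4.2 Information analysis of arbitrary messages

In this subsection Assumption 1 holds with $s=1$. The seed is fixed, so $\Pi_j$ is a function of $A_j$. Put

$$B_j=H(\Pi_j)<\infty,\qquad K_j=n\big(1-e^{-2B_j/n}\big)\le\min(2B_j,n).$$

Fix $\epsilon>0$ with $\max_j\xi_j^2\le\epsilon\le1/3$.

Consider first one agent, and write $A,\Pi,B,K,a$ for $A_j,\Pi_j,B_j,K_j,\xi_j$. Let $\tau=a^2$. With $Z_t,m_t,C_t$ as in Section 2.1, and with the Brownian motion independent of all the data, define

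$$h_t=(1+t)m_t-Z_t,\qquad\Gamma_t=I-(1+t)C_t,\qquad P_t=\mathbb E\Gamma_t.$$

All three vanish if the message is constant.

**Lemma 2.** The process $h_t$ is a centered martingale, and

$$\mathbb E[h_th_t^{\mathrm T}]=(1+t)P_t,\quad 0\preceq P_t\preceq I,\quad\det(I-P_t)\ge e^{-2B},\quad\operatorname{tr}P_t\le K.\tag{8}$$

Moreover, there is $t\in[\epsilon,2\epsilon]$ such that

$$\|h_{t+\tau}-h_t\|^2+\tau\,\mathbb E\operatorname{tr}\Gamma_{t+\tau}^2\le4\tau K/\epsilon.\tag{9}$$

Fix this $t$ and write $Z,h,P$ for $Z_t,h_t,P_t$. The imputation error and its covariance are

$$\tilde A=A-m_t,\qquad\bar C=\mathbb E[\tilde A\tilde A^{\mathrm T}]=\frac{I-P}{1+t}.$$

Let $W=aA+b$ and $S=\langle A,b\rangle-a(|b|^2-n)$. The variable $S$ is the complete-data score for a change of $a$ that keeps $a^2+s^2$ fixed.

**Lemma 3.** There are a random variable $\zeta$ and a random vector $w$, both functions of $(A,Z,b)$, with the following properties.

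(a) $\mathbb E[S\mid\Pi,W]=\mathbb E[\langle h,b\rangle+\zeta\mid\Pi,W]$ and $\|\zeta\|\le2|a|\sqrt{K/\epsilon}$.

(b) $\mathbb E[\tilde A-a\bar Cb-w\mid\Pi,Z,W]=0$, and

$$\|w\|\le3|a|\sqrt{K/\epsilon},\qquad\|\mathbb E[w\mid b]\|\le3a^2\sqrt K/\epsilon.$$

Part (b) describes how the estimate of one imputation error responds to the noise. The deviation $w$ from a linear response is of order $a$, but its average over the agent's own data is of order $a^2$. Consequently the deviations of different agents cannot add up coherently.

Now restore the index $j$, using independent Brownian motions for different agents. For a set $T$ of agents, let $\mathcal G_T$ be generated by $(\Pi_l,Z_l)_{l\in T}$, and define

$$V_T=b+\sum_{l\in T}\xi_l\tilde A_l,\qquad\Sigma_T=I+\sum_{l\in T}\xi_l^2\bar C_l,$$

$$\rho_T=\mathbb E[b\mid V_T,\mathcal G_T],\qquad e_T=\rho_T-\Sigma_T^{-1}V_T.$$

The vector $-\rho_T$ is the gradient of the log-density of $V_T$ given $\mathcal G_T$. So $e_T$ measures the distance of this conditional law from $\mathcal N(0,\Sigma_T)$. Since $\mathbb E[V_TV_T^{\mathrm T}]=\Sigma_T$ and $\mathbb E[\rho_TV_T^{\mathrm T}]=\mathbb E[bV_T^{\mathrm T}]=I$, we have

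$$\mathbb E[e_TV_T^{\mathrm T}]=0,\qquad\mathbb E[be_T^{\mathrm T}]=\mathbb E[e_Te_T^{\mathrm T}],\qquad\mathbb E[\rho_T\rho_T^{\mathrm T}]=\Sigma_T^{-1}+\mathbb E[e_Te_T^{\mathrm T}].\tag{10}$$

**Theorem 1.** Let $s=1$ and $\max_j\xi_j^2\le\epsilon\le1/3$. For all $n$, all deterministic separate encoders and every $T$, the quantity $\Delta_T=\mathbb E[e_T^{\mathrm T}\Sigma_Te_T]$ satisfies

$$\sqrt{\Delta_T}\le\frac{3(1+|\xi|)}{\epsilon}\Big(\sum_{l\in T}\xi_l^4K_l\Big)^{1/2}.$$

*Proof.* We add one agent at a time, starting from $\Delta_\emptyset=0$. Let the subscript $0$ refer to $T$ and the subscript $1$ to $T\cup\{j\}$, and use the one-agent notation for $j\notin T$. Then $V_1=V_0+a\tilde A$ and $\Sigma_1=\Sigma_0+a^2\bar C$. Write $\|x\|_Q^2=\mathbb E[x^{\mathrm T}Qx]$.

By independence, $\rho_0=\mathbb E[b\mid V_0,\mathcal G_T,A,Z]$, and $e_1$ is a function of these conditioning variables. So (10) gives

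$$\mathbb E[\rho_0e_1^{\mathrm T}]=\mathbb E[be_1^{\mathrm T}]=\mathbb E[e_1e_1^{\mathrm T}],\qquad\mathbb E[V_0e_1^{\mathrm T}]=-a\,\mathbb E[\tilde Ae_1^{\mathrm T}].$$

Hence $\mathbb E[e_1^{\mathrm T}\Sigma_0e_0]=\|e_1\|_{\Sigma_0}^2+a\,\mathbb E\langle\tilde A,e_1\rangle$. Expanding $\|e_0-e_1\|^2_{\Sigma_0}$, we obtain

$$\|e_1\|_{\Sigma_0}^2+\|e_0-e_1\|_{\Sigma_0}^2=\Delta_0-2a\,\mathbb E\langle\tilde A,e_1\rangle.\tag{11}$$

The vector $e_1$ is also a function of agent $j$'s variables $(\Pi,Z,W)$ and of $(A_l,Z_l)_{l\in T}$. The latter family is independent of $(A,Z,b)$. Lemma 3(b) and (10) therefore give

$$\mathbb E\langle\tilde A,e_1\rangle=\mathbb E\langle w,e_1\rangle+a\|e_1\|_{\bar C}^2.$$

Substitute this in (11). Since $\|e_1\|^2_{\Sigma_0}+2a^2\|e_1\|^2_{\bar C}\ge\Delta_1$ and $\Sigma_0\succeq I$,

$$\Delta_1+\|e_0-e_1\|^2\le\Delta_0-2a\,\mathbb E\langle w,e_1-e_0\rangle-2a\,\mathbb E\langle w,e_0\rangle.$$

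The middle term on the right is at most $a^2\|w\|^2+\|e_0-e_1\|^2$. Given $b$, the vectors $w$ and $e_0$ are independent, so $\mathbb E\langle w,e_0\rangle=\mathbb E\langle\mathbb E[w\mid b],e_0\rangle$. Lemma 3(b) now yields

$$\Delta_1\le\Big(\sqrt{\Delta_0}+\frac{3|a|^3\sqrt K}{\epsilon}\Big)^2+\frac{9a^4K}{\epsilon}.$$

By induction,

$$\sqrt{\Delta_T}\le\frac3\epsilon\sum_{l\in T}|\xi_l|^3\sqrt{K_l}+\Big(\frac9\epsilon\sum_{l\in T}\xi_l^4K_l\Big)^{1/2}.$$

Apply the Cauchy–Schwarz inequality to the first sum, and use $\epsilon\le1$ in the second. ∎

Let $J_j=\|\mathbb E[S_j\mid y,\Pi]\|^2$, where $\Pi$ again denotes all the messages. This is the fusion agent's Fisher information about $\xi_j$ in the model where $s^2+|\xi|^2$ is held fixed.

**Theorem 2.** Under the conditions of Theorem 1, there are numbers $D_{ij}\in(0,1]$, for $i\le n$ and $j\le M$, such that $\frac12\sum_i\log(1/D_{ij})\le B_j$ and

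$$\sqrt{J_j}\le\Big(\sum_{i=1}^n\frac{1-D_{ij}}{1+\sum_l\xi_l^2D_{il}}\Big)^{1/2}+\Big(2\epsilon+\frac{2|\xi_j|}{\sqrt\epsilon}\Big)\sqrt{K_j}+\frac{4(1+|\xi|)}{\epsilon}\Big(\sum_l\xi_l^4K_l\Big)^{1/2}\tag{12}$$

for every $j$. If each agent applies one fixed map to each of its entries, then $D_{ij}$ does not depend on $i$.

*Proof.* Let $T$ contain all agents except $j$. The data $(y,\Pi)$ are a function of $(\Pi_j,W_j)$ and of the columns in $T$, and these columns are independent of $(A_j,Z_j,b)$. By Lemma 3(a),

$$\mathbb E[S_j\mid y,\Pi]=\mathbb E[\langle h_j,b\rangle+\zeta_j\mid y,\Pi].$$

The data are also a function of $(A_j,Z_j,V_T,\mathcal G_T)$. Given these, $\langle h_j,b\rangle$ has mean $\langle h_j,\rho_T\rangle$. Hence

$$\sqrt{J_j}\le\|\langle h_j,\rho_T\rangle\|+2|\xi_j|\sqrt{K_j/\epsilon}.\tag{13}$$

Put $\Sigma=I+\sum_{l=1}^M\xi_l^2(I-P_l)$ and $F_j=\operatorname{tr}(P_j\Sigma^{-1})\le K_j$. Since $t_l\le2\epsilon$ and $\xi_j^2\le\epsilon$, we have $(1+2\epsilon)\Sigma_T\succeq\Sigma$. The vectors $h_j$ and $\rho_T$ are independent. So (8), (10) and $P_j\preceq I\preceq\Sigma_T$ give

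$$\|\langle h_j,\rho_T\rangle\|^2\le(1+2\epsilon)\big(\operatorname{tr}(P_j\Sigma_T^{-1})+\Delta_T\big)\le(1+2\epsilon)^2F_j+\tfrac53\Delta_T.\tag{14}$$

Let $v_1,\dots,v_n$ be an orthonormal eigenbasis of $\Sigma$, and put $D_{ij}=v_i^{\mathrm T}(I-P_j)v_i$. Then $F_j$ is the first sum in (12). Hadamard's inequality and (8) give $\prod_iD_{ij}\ge\det(I-P_j)\ge e^{-2B_j}$. Now (12) follows from (13), (14), Theorem 1 and $3\sqrt{5/3}<4$.

For an encoder that applies one fixed map to each entry, the $n$ coordinates of $h_j$ are independent, centered and identically distributed. Thus $P_j$ is a multiple of $I$, which proves the last claim. ∎

### 4.3 Minimax analysis

**Theorem 3.** Under Assumptions 1–3,

$$\mathcal R=(1+o(1))\,\frac{M}{n\,\bar g(r)}.$$

Algorithm 1 approaches this value to within any fixed factor greater than one.

*Proof. Upper bound.* Fix $q>0$ and a small $\eta>0$, and take $\chi$ from (4). Use $N=\lfloor(n/L)\min(1,r/q)\rfloor$ blocks. Each message then has entropy at most $NLq\le nr$.

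The function $D\mapsto(1-D)/(\sigma^2+\beta^2D)$ is convex and decreasing. Applying Jensen's inequality to the eigenvalues of $\Lambda$ gives

$$\frac\lambda L\ge\frac{1-e^{-2q}-\eta}{\sigma^2+\beta^2(e^{-2q}+\eta)}.$$

The numbers $\lambda,\mu_1,\mu_2$ are fixed, $k_0\sim M$ and $N/M\to\infty$. By Lemma 1 the risk is at most $(1+o(1))M/(N\lambda)$. Since $\eta$ is arbitrary,

$$\mathcal R\le(1+o(1))\,\frac{M}{n\min(1,r/q)\,g(q)}\quad\text{for every fixed }q>0.\tag{15}$$

It suffices to treat subsequences along which $r\to r_0\in[0,\infty]$. Take $q=\max(r_0,r^*)$ if this is positive and finite, and otherwise let $q$ tend to it. Then (15) gives the upper bound. For $r_0=0$ this uses $\bar g(r)\le r\bar g'(0)$, and for $r_0=\infty$ it uses $\bar g\le\sigma^{-2}$.

*Lower bound.* Fix $\eta>0$ with $\eta':=2\eta\max(1,\gamma)\le1/2$. Give each $\xi_j$ the squared-cosine prior on $[(1-\eta)\beta/\sqrt M,\ \beta/\sqrt M]$, and set

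$$s^2=\sigma^2+(1-\eta)^2\beta^2-|\xi|^2.$$

In this submodel $s^2+|\xi|^2$ is constant, and

$$(1-\eta')\sigma^2\le s^2\le\sigma^2,\qquad(1-\eta')\beta^2/M\le\xi_j^2\le\beta^2/M.$$

Fix the seed, and let $r_\omega=\sum_jB_j/(nM)$, so that $\mathbb Er_\omega\le r$. Rescaling $y$ shows that $J_j(\xi,s)=s^{-2}J_j(\xi/s,1)$. For large $M$, Theorem 2 applies to $\xi/s$ with $\epsilon=M^{-1/4}$. Minkowski's inequality over $j$ gives

$$\Big(\sum_jJ_j\Big)^{1/2}\le\Big(\sum_{i,j}\frac{1-D_{ij}}{s^2+\sum_l\xi_l^2D_{il}}\Big)^{1/2}+O(M^{-1/4})\Big(\sum_jK_j\Big)^{1/2},\tag{16}$$

where the implied constant depends only on $\beta$ and $\sigma$.

Define $r_i$ by $e^{-2r_i}=M^{-1}\sum_jD_{ij}$. Concavity of the logarithm gives $\sum_ir_i\le M^{-1}\sum_jB_j=nr_\omega$. The double sum in (16) is therefore at most

$$\frac{M}{1-\eta'}\sum_{i=1}^ng(r_i)\le\frac{Mn\,\bar g(r_\omega)}{1-\eta'}.\tag{17}$$

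By concavity again, $\sum_jK_j\le Mn(1-e^{-2r_\omega})\le Mn(\sigma^2+\beta^2)g(r_\omega)$. Averaging over the seed, we obtain

$$\mathbb E\sum_jJ_j\le\big(1+O(M^{-1/4})\big)\frac{Mn\,\bar g(r)}{1-\eta'}.$$

The prior term in (5) equals $4\pi^2M^2/(\eta\beta)^2$, which is $o(Mn\bar g(r))$ by Assumption 3. Thus $\mathcal R\ge(1-\eta'-o(1))M/(n\bar g(r))$. Finally let $\eta\to0$. ∎

For a fixed $r<r^*$, the design in the proof keeps a fraction $r/r^*$ of the records, the same at every agent, and describes them at rate $r^*$. We next compare the threshold rule with the optimum.

**Corollary 1.** Under Assumption 1, let all agents use the threshold rule. Let $p=\mathbb P(|\mathcal N(0,1)|\ge\theta)$, and let $r$ be the entropy per entry. Suppose that $M\to\infty$, $\theta\to\infty$ and $np/(M\theta^2)\to\infty$. Then the minimax risk $\mathcal R_{\rm th}$ over all estimators based on $y$ and these messages satisfies

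$$\mathcal R_{\rm th}\sim\frac{M(\sigma^2+\beta^2)}{2nr},\qquad\frac{\mathcal R_{\rm th}}{\mathcal R}\to\kappa(\gamma)=\begin{cases}1,&\gamma\le1,\\[4pt]\dfrac{(1+\gamma)^2x^*}{(x^*+\gamma)^2}>1,&\gamma>1.\end{cases}$$

Moreover, $\kappa(\gamma)\sim\gamma/\log\gamma$ as $\gamma\to\infty$.

*Proof.* For a standard normal $A$, we have $\log(1/p)\sim\theta^2/2$, $\mathbb E[A\mid A\ge\theta]\sim\theta$ and $\operatorname{Var}(A\mid A\ge\theta)\le1$. Hence $r\sim p\theta^2/2\to0$, and Assumption 3 holds. In Lemma 1,

$$\lambda\sim\frac{p\theta^2}{\sigma^2+\beta^2},\qquad\frac{\mu_1}{\lambda}\le\sigma^{-2},\qquad k_0=M+\frac1p\le\frac{2M}p.$$

Thus $n/k_0\to\infty$ and $k_0^2/n^2=o(M/(n\lambda))$, which gives the upper bound on $\mathcal R_{\rm th}$.

For the lower bound, the last claim of Theorem 2 makes all the $r_i$ in (17) equal. The proof of Theorem 3 then holds with $g$ in place of $\bar g$, and $g(r)\sim2r/(\sigma^2+\beta^2)$.

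The ratio therefore tends to $\bar g'(0)/g'(0)=g'(r^*)/g'(0)$, which (6) evaluates. It exceeds one for $\gamma>1$ because $g$ is strictly convex near zero. As $\gamma\to\infty$, equation (7) and $x^*>\gamma$ give $x^*\sim\gamma\log\gamma$, and the last claim follows. ∎

Finally, suppose that the $M$ agents overhear one another. They take finitely many turns writing discrete messages on a public board. A message may depend on the writer's column, the seed and the board. The fusion agent reads the board but does not write. The transcript $\Pi$ satisfies $H(\Pi\mid\omega)\le nMr$. Let $\mathcal R_{\rm o}$ be the resulting minimax risk.

**Theorem 4.** Under Assumptions 1 and 3,

$$\mathcal R_{\rm o}=(1+o(1))\,\frac{M\sigma^2}{n(1-e^{-2r})}.$$

Thus both the dependence on $\beta$ and the transition at $\gamma=1$ in Theorem 3 are caused by separate encoding.

## 5 Numerical examples

The values in this section are evaluations of the formulas above, not simulation results.

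**Example 1.** Solving (7) gives the critical rate and the low-rate loss of the threshold rule.

| $\gamma$ | $r^*$ (bits per entry) | $\kappa(\gamma)$ |
|---|---|---|
| at most 1 | 0 | 1 |
| 2 | 0.75 | 1.09 |
| 10 | 2.40 | 2.35 |
| 100 | 4.53 | 13.5 |

**Example 2.** Let $\sigma^2=1$, $\beta^2=10$ and $r=0.5$ nats, and measure risk in units of $M/n$. Quantizing every record gives the bound $1/g(r)=7.40$. Keeping 30% of the records at the critical rate gives $4.69$, and by Theorem 3 no separate encoders do better in the limit. Overhearing lowers the value to $1.58$.

## 6 Conclusion

We determined the asymptotic minimax risk of linear regression when many agents separately compress independent Gaussian regressors. Quantization, conditional mean imputation and a gradient recursion attain it. At low rates, threshold censoring is optimal up to a signal-to-noise ratio of one. Beyond that point it is better to drop whole records in step. The results do not cover correlated regressors, feedback from the fusion agent, or exact constants for a fixed number of agents. It also remains to determine the risk when agents overhear only their neighbors in a sparse time-varying graph.

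## Appendix A Proof of Lemma 1

Consider one block. The columns $\hat A_j$ of its imputed matrix $X$ are independent and centered, so $\mathbb E[X^{\mathrm T}\Omega X]=\lambda I$. The responses equal $X\xi+V$, where

$$V=b+\sum_l\xi_l(A_l-\hat A_l),\qquad\mathbb E[V\mid X]=0.$$

The vector $V-\xi_j(A_j-\hat A_j)$ is centered, is independent of $A_j$, and has covariance at most $\Omega^{-1}$. Hence $\mathbb E(\hat A_j^{\mathrm T}\Omega V)^2\le\lambda+\xi_j^2\mu_1$, and

$$\mathbb E|X^{\mathrm T}\Omega V|^2\le M\lambda+\beta^2\mu_1=:\lambda^2c.$$

The entries in any one row of $X^{\mathrm T}\Omega X-\lambda I$ are uncorrelated. The diagonal entry has variance at most $\mu_2$. Each other entry has variance $\operatorname{tr}\big((\Omega(I-\Lambda))^2\big)\le\lambda^2$. So, for fixed $u$,

$$\mathbb E|(X^{\mathrm T}\Omega X-\lambda I)u|^2\le\lambda^2k_0|u|^2.$$

The error $u_k=\hat\xi_k-\xi$ satisfies

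$$u_k=(1-\iota_k)u_{k-1}-\frac{\iota_k}\lambda(X_k^{\mathrm T}\Omega X_k-\lambda I)u_{k-1}+\frac{\iota_k}\lambda X_k^{\mathrm T}\Omega V_k,$$

and the three terms are orthogonal in $L^2$. For $z_k=(k+k_0)^2\|u_k\|^2$, this gives

$$z_k\le\Big(1+\frac{k_0}{(k+k_0-1)^2}\Big)z_{k-1}+c,\qquad z_0\le k_0^2\beta^2.$$

The product of the factors with indices above $k$ is at most $\exp(k_0/(k+k_0-1))$. Since $k_0\ge2$, and $e^x\le1+2x$ on $[0,1]$,

$$z_N\le e^2k_0^2\beta^2+c\big[N+2k_0\big(1+\log(1+N/k_0)\big)\big].$$

Divide by $(N+k_0)^2\ge N^2$. ∎

## Appendix B Proof of Lemma 2

By (3), $\mathrm dh_t=-\Gamma_t\,\mathrm d\tilde G_t$ and $\nabla_zh_t=-\Gamma_t$. So $h_t$ is a square-integrable martingale, and it is centered because $A$ and $Z_t$ are.

Given $Z_t$ alone, $A$ is Gaussian with mean $Z_t/(1+t)$ and covariance $I/(1+t)$. Since $m_t-Z_t/(1+t)=h_t/(1+t)$, the law of total covariance gives

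$$\frac{I}{1+t}=\mathbb EC_t+\frac{\mathbb E[h_th_t^{\mathrm T}]}{(1+t)^2}.$$

This proves the first two claims in (8). The Gaussian law maximizes differential entropy for a given covariance, so

$$B\ge I(A;\Pi\mid Z_t)\ge-\tfrac12\log\det\big((1+t)\mathbb EC_t\big)=-\tfrac12\log\det(I-P_t).$$

The inequality of arithmetic and geometric means then gives $\operatorname{tr}P_t\le K$.

Put $\varphi(t)=\|h_t\|^2$. It is nondecreasing, $\varphi(t)\le2K$ for $t\le1$, and

$$\|h_{t+\tau}-h_t\|^2=\varphi(t+\tau)-\varphi(t)=\int_t^{t+\tau}\mathbb E\operatorname{tr}\Gamma_u^2\,\mathrm du.$$

Each of the two terms on the left of (9) therefore has integral at most $\tau\varphi(2\epsilon+\tau)\le2\tau K$ over $t\in[\epsilon,2\epsilon]$. So some $t$ in this interval satisfies (9). ∎

## Appendix C Proof of Lemma 3

Put $Z^+=Z+aW=(t+\tau)A+G_t+ab$. Then $(A,Z,Z^+)$ has the law of $(A,Z_t,Z_{t+\tau})$. Let $m^+,C^+,h^+,\Gamma^+$ be the functions $m_{t+\tau},C_{t+\tau},h_{t+\tau},\Gamma_{t+\tau}$ evaluated at $(\Pi,Z^+)$, and let $d=h^+-h$. By Bayes' rule,

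$$\mathbb E[A\mid\Pi,Z,W]=m^+,\qquad\mathbb E[b\mid\Pi,Z,W]=W-am^+.\tag{C1}$$

(a) Let $f(\Pi,W)$ be smooth and compactly supported in $W$, and zero except at one value of $\Pi$. Gaussian integration by parts in $b$ gives

$$\mathbb E[Sf]=\mathbb E\langle A-ab,\nabla f\rangle.$$

The vector $G_t$ is centered and independent of $(\Pi,W)$, and $A-ab-G_t=(1+t+\tau)A-Z^+$. By (C1),

$$\mathbb E[Sf]=\mathbb E\langle h^+,\nabla f\rangle=\mathbb E\langle h,\nabla f\rangle+\mathbb E\langle d,\nabla f\rangle.$$

Since $b$ is independent of $(A,Z)$, the first term equals $\mathbb E[\langle h,b\rangle f]$.

Given $(\Pi,Z)$, the vector $W$ has a density $e^{-U}$ with $\nabla U=W-am^+$ and $\nabla^2U=I-\tau C^+\preceq I$. Also $\nabla_Wd=-a\Gamma^+$. Apply (1) conditionally on $(\Pi,Z)$. The second term becomes $\mathbb E[\zeta f]$, where by (9)

$$\|\zeta\|^2\le\tau\,\mathbb E\operatorname{tr}\big((\Gamma^+)^2\big)+\|d\|^2\le4\tau K/\epsilon.$$

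These test functions determine the conditional expectation, so (a) follows.

(b) Define $w=(d+aPb)/(1+t)$. Then

$$(1+t)(\tilde A-a\bar Cb-w)=(1+t)\tilde A-ab-d.$$

By (C1), its conditional mean given $(\Pi,Z,W)$ is

$$(1+t+\tau)m^+-(1+t)m_t-aW-d=0.$$

Since $\mathbb E|Pb|^2=\operatorname{tr}P^2\le K$, inequality (9) gives

$$\|w\|\le2\sqrt{\tau K/\epsilon}+\sqrt{\tau K}\le3|a|\sqrt{K/\epsilon}.$$

It remains to bound $\mathbb E[w\mid b]$. First, $\mathbb E[h\mid b]=0$. Next, $h^+$ is a function of $A$ and of the standard Gaussian vector $G=(G_t+ab)/\sqrt{t+\tau}$. The pair $(G,b)$ is independent of $A$ and has correlation $\varrho=a/\sqrt{t+\tau}$. Gaussian integration by parts gives $\mathbb E[h^+G^{\mathrm T}]=-\sqrt{t+\tau}\,P_{t+\tau}$. Applying (2) to $F(G)=\mathbb E[h^+\mid G]$, we get

$$\big\|\mathbb E[d\mid b]+aP_{t+\tau}b\big\|\le\frac{\tau}{t+\tau}\|h^+\|\le\frac\tau\epsilon\sqrt{2K}.\tag{C2}$$

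The martingale property and (8) give

$$(1+t)(P_{t+\tau}-P)=\mathbb E[dd^{\mathrm T}]-\tau P_{t+\tau}.$$

So $P_{t+\tau}-P$ has trace norm at most $5\tau K/\epsilon$. Its operator norm is at most one. Therefore

$$\|a(P_{t+\tau}-P)b\|\le\tau\sqrt{5K/\epsilon}\le\frac\tau\epsilon\sqrt{5K/3}.\tag{C3}$$

Add (C2) and (C3), and use $\sqrt2+\sqrt{5/3}<3$. ∎

## Appendix D Proof of Theorem 4

*Lower bound.* Use the prior from the proof of Theorem 3, and fix the seed. The set of data producing a given transcript is a product set, so the columns remain independent given $\Pi$. Writing $A_{-j}$ for the columns other than $j$, we have

$$\sum_jH(\Pi\mid A_{-j})=\sum_jI(A_j;\Pi\mid A_{-j})=\sum_jI(A_j;\Pi)=H(\Pi).$$

Given $A_{-j}=x$, the transcript is a function of $A_j$, with some entropy $B_j(x)$. Also, $y$ is then a function of $W_j$. Rescale to unit noise, and apply (8) and Lemma 3(a) conditionally on $x$, with $\epsilon=M^{-1/4}$. Since $\|\langle h,b\rangle\|^2\le(1+2\epsilon)K$, this gives

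$$J_j\le(1+o(1))\,s^{-2}\,\mathbb E\big[n\big(1-e^{-2B_j(A_{-j})/n}\big)\big],$$

uniformly over the protocol. Sum over $j$, average over the seed and use concavity:

$$\mathbb E\sum_jJ_j\le(1+o(1))\,\frac{Mn(1-e^{-2r})}{(1-\eta')\sigma^2}.$$

Now apply (5) and let $\eta\to0$.

*Upper bound.* Take $q,\eta,\chi,L,N$ as in the upper bound of Theorem 3. Run Algorithm 1 on $\lfloor\eta N\rfloor$ blocks. By Lemma 1, this gives a pilot estimate $\tilde\xi$ with $\|\tilde\xi-\xi\|\to0$ uniformly in the parameters.

The agents then publish their quantized values on $N'=\lfloor(1-2\eta)N\rfloor$ further blocks. Let $\mathbf A,X,y,b$ be the true regressors, imputed regressors, responses and noise on these blocks. Put $Q=X^{\mathrm T}\mathbf A$. Then $\mathbb EQ=\nu I$, where

$$\nu=N'\operatorname{tr}(I-\Lambda)\ge N'L(1-e^{-2q}-\eta).$$

The entries in any one row of $Q$ are uncorrelated. Each has variance at most $c_\chi\nu$, for a constant $c_\chi$ that depends only on $\chi$.

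Agent $l$ can compute column $l$ of $Q-\nu I$. It rounds each entry to a multiple of $\eta\sqrt\nu$, by independent unbiased random rounding, and publishes the result. Let $\hat Q$ be the rounded matrix plus $\nu I$. Each published integer has bounded second moment and hence bounded entropy. The total extra cost is $O(M^2)$. This is eventually less than the unused budget, which is at least $\eta NLqM$.

Set $\hat\xi=\tilde\xi+(X^{\mathrm T}y-\hat Q\tilde\xi)/\nu$. Then

$$\nu(\hat\xi-\xi)=X^{\mathrm T}b-(Q-\nu I)(\tilde\xi-\xi)-(\hat Q-Q)\tilde\xi.$$

The three terms are orthogonal, and the pilot is independent of these blocks. Thus

$$\|\hat\xi-\xi\|^2\le\frac M\nu\Big(\sigma^2+c_\chi\|\tilde\xi-\xi\|^2+\eta^2\|\tilde\xi\|^2\Big)\le\frac M\nu\big(\sigma^2+\eta^2\beta^2+o(1)\big).$$

Letting $\eta\to0$ gives (15) for $\mathcal R_{\rm o}$, with $g(q)$ replaced by the concave function $(1-e^{-2q})/\sigma^2$. Along any subsequence with $r\to r_0\in[0,\infty]$, let $q\to r_0$. This proves the upper bound. ∎
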